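# Federated Density Ratio Estimation with Unbounded Models: Sharp Guarantees for the Non-Negative Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance weighting in federated learning (FL) requires every client to estimate a density ratio. Ramezani-Kebrya et al. (2023) bound the error of non-negative Bregman divergence (nnBD) matching for this task at rate $n^{-1/2}$. They assume a bounded model, a bounded ratio, a uniform positivity condition, and a correction constant $C$ below the reciprocal of the ratio's supremum. We prove an oracle inequality that needs none of these four conditions and allows $C$ to depend on the data. For bounded models it gives fast rates, which for the least-squares loss are minimax optimal in both sample sizes and in the number of clients. For unbounded models we determine the worst-case error up to constants, for every $C$ and every smooth generator. With the least-squares loss and a model of log-cardinality $d$, the error is of order $1$ without the correction, $\sqrt{d/n}$ with the previously recommended constant, and $(d/n)^{2/3}$ with the best one. The best constant is a ratio of two moments, and a simple selection rule attains its rate.

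## 1 Introduction

When training and test inputs follow different distributions, a client in FL can reweight its loss by the sum of all test densities divided by its own training density. Ramezani-Kebrya, Liu, Pethick, Chrysos and Cevher (2023) estimate this ratio by nnBD density ratio matching (DRM), a method of Kato and Teshima (2021). Their main theorem (Theorem 1) bounds the excess Bregman divergence (BD) risk by global Rademacher complexities.

The non-negative correction was designed for a specific failure. A flexible model can lower the empirical BD risk without limit by placing tall spikes on the test samples. However, the available guarantees assume a bounded model, and under that assumption the uncorrected estimator satisfies the same bounds. This leaves three questions: 1) does the correction control an unbounded model; 2) at what rate; and 3) how should its constant be chosen? We answer all three.

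### 1.1 Technical challenges and contributions

There are two obstacles.

1) For an unbounded model, the uniform deviation between empirical and population risk can be infinite. The corrected objective is also not a sample average, so localization does not apply directly.

2) The constant $C$ has competing effects. A small value leaves room for spikes, and a large value biases the estimate. A sharp bound must capture the transition between them.

We resolve both by showing that the corrected objective dominates a family of truncated objectives. Our contributions are as follows.

- **A general oracle inequality** (Theorem 1). It covers unbounded and misspecified models, unbounded ratios, and data-dependent $C$. It contains the bound of Ramezani-Kebrya et al. as a special case.
- **Fast rates with the optimal dependence on the number of clients** (Corollary 1 and Proposition 1).
- **The exact worst-case rate as a function of $C$** (Theorem 2), with a data-driven rule that attains the best rate. To our knowledge, this is the first separation in rate between corrected and uncorrected BD matching.

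### 1.2 Related work

**Non-negative corrections.** The correction originates in positive-unlabeled learning (Kiryo et al., 2017). Kato and Teshima (2021) carried it over to the BD framework of Sugiyama et al. (2012). They proved a Rademacher bound and a faster asymptotic $L^2$ rate for bounded networks. They also observed experimentally that a very small $C$ hurts, and Theorem 2 gives a worst-case explanation of this. Ramezani-Kebrya et al. (2023) extended the Rademacher bound to several clients and chose $C$ from a histogram.

**Density ratio estimation.** Optimal or nearly optimal rates over smoothness classes are known for truncated networks (Xu et al., 2025), boosted trees with a Hellinger loss (Liu and Guo, 2026), and local polynomials (Holzmann and Meister, 2026). The first two papers allow unbounded true ratios, as does the kernel method of Liu et al. (2026). These results do not concern the corrected objective. Our auxiliary objectives are those of relative ratio estimation (Yamada et al., 2013).

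**Localization.** We use a two-sample version of offset Rademacher complexity (Liang et al., 2015) and the rescaling argument of Bartlett et al. (2005). Clipping an estimator after fitting is classical in regression (Györfi et al., 2002). Given these tools, a fast rate for a bounded model with an inactive correction is to be expected. The new ingredients are the truncation in Lemma 1 and the lower bound showing that it gives the exact rate.

**Notation:** We write $\mu g=\int g\,d\mu$, $a\wedge b=\min\{a,b\}$, $a_+=\max\{a,0\}$ and $a_-=(-a)_+$. The symbol $\lesssim$ hides universal constants unless stated otherwise, and never hides logarithms. Function classes are countable or pointwise separable.

## 2 Ratio estimation for FL under covariate shift

### 2.1 Problem setting

Fix one of $K$ clients, and let $P$ be its training input distribution. Let $Q_1,\dots,Q_K$ be the test input distributions. Their sum $Q=\sum_lQ_l$ has mass $K$, and the target is $\rho=dQ/dP$.

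The client has independent samples $X_1,\dots,X_n\sim P$ and $Y_{l,1},\dots,Y_{l,m}\sim Q_l$ for $l\le K$. Put
$$\hat P=\frac1n\sum_i\delta_{X_i},\qquad \hat Q=\frac1m\sum_{l,j}\delta_{Y_{l,j}}.$$
The model $\mathcal H$ is any class of functions with values in $[0,\infty)$.

### 2.2 nnBD DRM

For a convex, continuously differentiable $f:[0,\infty)\to\mathbb R$, let $\ell(z)=zf'(z)-f(z)$ and $\mathrm{BD}_f(y\|z)=f(y)-f(z)-f'(z)(y-z)$. Define
$$\mathcal E(r)=P\ell(r)-Qf'(r),\qquad A_C(r)=(P-CQ)\ell(r),$$
and let $\hat{\mathcal E}$ and $\hat A_C$ be their empirical versions. The nnBD objective is
$$\hat{\mathcal E}^+_C(r)=\hat A_C(r)_++\hat Q[C\ell(r)-f'(r)]=\hat{\mathcal E}(r)+\hat A_C(r)_-.\tag{2.1}$$
If $f(0)\le0$, then $\ell\ge0$, and $C=0$ gives uncorrected BD matching. Least-squares importance fitting (LSIF) corresponds to $f(z)=z^2/2$.

Training is over $\mathcal H$ itself. Only the final output is clipped, at a level $R\ge2K$. If $\mathcal H$ is bounded by $R$, clipping does nothing and $R$ appears only in the analysis.

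### 2.3 The correction as an implicit truncation

**Lemma 1.** *Let $C>0$ and $T\in[R,\infty]$ satisfy $\lambda:=1/(CT)\le1/4$. For any $r\ge0$, put $w_r=f'(r\wedge T)-f'(r\wedge R)$. Then*
$$\hat{\mathcal E}_C^+(r)\ge\hat{\mathcal E}(r\wedge R)-\lambda\hat A_C(r\wedge R)-\Big(\hat Q-\frac{3R}4\hat P\Big)w_r .$$

Thus values above $T$ can be ignored, at a cost proportional to $1/(CT)$. The estimator does not depend on $T$, so the analysis is free to optimize it.

## 3 Theoretical guarantees

We first bound the ratio estimation error for a general model. We then determine the exact effect of $C$. Theorem 1, Proposition 1 and Theorem 2 are proved in Appendices D, E and F.

### 3.1 Ratio estimation error in terms of BD risk

**Definition 1.** For independent uniform signs $\sigma_i,\sigma_{l,j}$, write
$$\langle\sigma,g\rangle=\frac Rn\sum_i\sigma_ig(X_i)+\frac1m\sum_{l,j}\sigma_{l,j}g(Y_{l,j}).$$
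The pooled offset complexity of a class $\mathcal F$ is
$$\mathfrak N_\beta(\mathcal F)=\mathbb E\sup_{g\in\mathcal F\cup\{0\}}\big[\langle\sigma,g\rangle-\beta Pg^2\big].$$

**Assumption 1.** The derivative $f'$ is $L$-Lipschitz on $[0,R]$.

Logarithmic generators are covered when the model is bounded below by some $z_0>0$, as in earlier work. One continues $f$ quadratically below $z_0$, which changes neither (2.1) nor $\mathcal E$ on $\mathcal H$.

We use the quantities
$$\gamma=\frac Rn+\frac1m,\qquad \rho_R=\rho\wedge\frac R2,\qquad \eta=P\Big(\rho-\frac R2\Big)_+,\qquad D(r)=P\,\mathrm{BD}_f(\rho_R\|r\wedge R).$$
When $\rho\le R/2$, we have $\eta=0$ and $D(r)=\mathcal E(r\wedge R)-\mathcal E(\rho)$. We also set
$$\mathcal G=\{f'(r\wedge R)-f'(\rho_R):r\in\mathcal H\},\qquad \mathcal W_T=\{w_r:r\in\mathcal H\},\qquad B_T=\sup_{r\in\mathcal H}\|w_r\|_\infty .$$
For every model, $B_T\le\Gamma(T):=(f'(T)-f'(R))_+$.

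**Theorem 1 (Ratio estimation error for a general model).** *Suppose Assumption 1 holds. Fix $s\in\mathcal H$ with $s\le R$, $\theta\in(0,1/8]$, $T\in[R,\infty]$ with $B_T<\infty$, and $\delta\in(0,1)$. Put*
$$t=\log\frac{10}\delta,\qquad \zeta_C=LR^2\sqrt t\Big(\frac1{\sqrt n}+C\sqrt{\frac Km}\Big),\qquad V_C=LR^2P(1-C\rho_R)^2 .$$
*With probability at least $1-\delta$, the following holds simultaneously for all $C>0$ with $\lambda=1/(CT)\le1/4$ and all $\hat r\in\mathcal H$ with $\hat{\mathcal E}_C^+(\hat r)\le\hat{\mathcal E}_C^+(s)$:*
$$\mathcal E(\hat r\wedge R)-\mathcal E(s)\lesssim\theta D(s)+\mathfrak N_{\theta/(16L)}(\mathcal G)+LR\Big(\frac{\gamma t}\theta+\eta\Big)+\Pi_C+\Xi_{C,T},\tag{3.1}$$
*where $\Pi_C=(\zeta_C-A_C(s))_+$ and*
$$\Xi_{C,T}=\mathfrak N_{R/(32B_T)}(\mathcal W_T)+B_T(\gamma t+\eta)+\lambda\big(A_C(\rho_R)+\zeta_C\big)_++\frac{\lambda^2V_C}{\theta}.$$
*The first term of $\Xi_{C,T}$ is read as zero when $B_T=0$. In particular, $\Xi_{C,\infty}=0$ if $\mathcal H$ is bounded by $R$. If $f(0)\le0$, the term $\Pi_C$ can be omitted for all $C\le1/R$.*

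For explicit rates, let $\mathfrak d=\log(e|\mathcal H|)$ if $\mathcal H$ is finite, or $\mathfrak d=d\log(en)$ if $\mathcal H$ has pseudo-dimension at most $d$, where $d\ge1$.

**Corollary 1.** *Let $\bar x=\gamma(\mathfrak d+t)$. In the setting of Theorem 1, each of the following holds with probability at least $1-\delta$, uniformly in $C$ and $\hat r$.*

*(a) If $\mathcal H$ is bounded by $R$, then*
$$\mathcal E(\hat r)-\mathcal E(s)\lesssim\sqrt{D(s)LR\bar x}+LR(\bar x+\eta)+\Pi_C .$$

*(b) For a possibly unbounded $\mathcal H$,*
$$\mathcal E(\hat r\wedge R)-\mathcal E(s)\lesssim D(s)+(LR+\Gamma(T))(\bar x+\eta)+\lambda\big(A_C(\rho_R)+\zeta_C\big)_++\lambda^2V_C+\Pi_C .$$

*As before, $\Pi_C$ can be omitted if $f(0)\le0$ and $C\le1/R$.*

For LSIF with $\rho\in\mathcal H$, $\rho\le R/2$ and $C\le1/R$, part (a) gives the rate $(\mathfrak d+t)(R^2/n+R/m)$. The next result shows that this is optimal for finite models whenever $\mathfrak d\gamma\lesssim K$.

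**Proposition 1.** *Let $f(z)=z^2/2$, $R\ge4K$ and $d,n,m\ge1$. There is a class $\mathcal H$ of $2^d$ functions with values in $[0,R/2]$ such that every estimator satisfies*
$$\sup_{P,Q_1,\dots,Q_K:\ \rho\in\mathcal H}\mathbb E\,D(\hat r)\gtrsim\min\Big\{d\Big(\frac{R^2}n+\frac Rm\Big),\ KR\Big\}.$$

**Remark 1.** We compare with Theorem 1 of Ramezani-Kebrya et al. (2023).

1) Under their assumptions, (3.1) implies their bound, up to constants of the kind they suppress (Appendix D.3). Their condition $\inf_{r\in\mathcal H}A_C(r)>0$ and their exponential bias term are not needed.

2) The ratio has mean $K$, so the natural scale of the LSIF risk is $K^2$. If $R\asymp K$, the normalized error in the well-specified case above is
$$(\mathfrak d+t)\Big(\frac1n+\frac1{Km}\Big).$$
With the same normalization, the explicit bound at the end of their proof is at least of order $n^{-1/2}+(K/m)^{1/2}$.

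3) They add an error proportional to $1/M+\sqrt{M/n}$ when $C$ is estimated with $M$ histogram bins. Our bound is uniform in $C$. For a bounded model, any estimate of $C$ enters only through $\Pi_C$, which is zero whenever $A_C(s)\ge\zeta_C$.

4) Part (b) applies to ReLU networks of a fixed architecture with non-negative output and no constraint on their weights, since these have finite pseudo-dimension. For LSIF with such a model, the earlier bounds are infinite.

### 3.2 Exact rate and benefit of the correction

In this subsection and in Appendix F, constants may depend on $f,R,P,Q_1,\dots,Q_K$. They do not depend on $n$, $d$, $C$ or $\mathcal H$.

**Assumption 2.** 1) $f''$ is continuous and positive on $(0,\infty)$, and $f(0)\le0$; 2) $P$ is non-atomic, $\rho\le R/2$, and $\rho$ is not $Q$-almost surely constant; 3) $m=n$.

Define the critical constant and the rate functions
$$C^*=\frac{P\ell(\rho)}{Q\ell(\rho)},\qquad \Psi(C,x)=x+\inf_{\lambda>0}\Big\{x\,\Gamma\Big(\frac1{\lambda C}\Big)+\lambda(C^*-C)_++\lambda^2\Big\},$$
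$$\Phi_a(C)=\min\Big\{1,\ \Psi\Big(C,\frac dn\Big)+\Big(C-C^*+\frac a{\sqrt n}\Big)_+\Big\}.$$
For $C=0$, we read $\Gamma(1/0)$ as $\sup_T\Gamma(T)$. Call $\mathcal H$ a *$d$-model* if $\rho\in\mathcal H$ and $|\mathcal H|\le2^d+1$. No bound is placed on the values of its members.

**Theorem 2 (Exact worst-case rate).** *Suppose Assumptions 1 and 2 hold, and let $\delta\in(0,1)$. There are constants $a=a(\delta)$ and $c>0$ with the following properties.*

*(a) For every $C>0$, $d\ge1$ and $d$-model, with probability at least $1-\delta$ every minimizer $\hat r_C$ of $\hat{\mathcal E}_C^+$ satisfies $D(\hat r_C)\le a\,\Phi_a(C)$.*

*(b) For every $C\ge0$ and $1/c\le d\le cn$, there is a $d$-model for which, with probability at least $c$, every minimizer satisfies $D(\hat r_C)\ge c\,\Phi_1(C)$.*

*(c) Let $\hat C$ minimize $\hat{\mathcal E}(\hat r_C\wedge R)$ over $C\in\{j/\sqrt n:1\le j\le\lceil\sqrt n\rceil\}$. For every $d\ge1$ and $d$-model, with probability at least $1-\delta$,*
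$$D(\hat r_{\hat C})\le a\,\Psi(C^*,d/n).$$

Evaluating the infimum gives Table 1.

**Table 1.** Order of $\Psi(C,x)$, capped at $1$, for $0<C\le2C^*$ and $x=d/n\le1$. Here $\nu=(C^*-C)_+$. Generators that are singular at zero are continued as after Assumption 1.

| Method | $f(z)$ | Order of $\Psi$ |
|---|---|---|
| LSIF | $z^2/2$ | $\sqrt{x\nu/C}+x^{2/3}$ |
| Power, $\alpha>0$ | $(z^{1+\alpha}-z)/\alpha$ | $(x(\nu/C)^\alpha)^{1/(1+\alpha)}+x^{2/(2+\alpha)}$ |
| Unnormalized KL | $z\log z-z$ | $x\log(2+1/(Cx))$ |
| Logistic | $z\log z-(1+z)\log(1+z)$ | $x$ |

**Remark 2.**

1) If $f'$ is unbounded, then $\Phi_1(0)=1$. The uncorrected estimator therefore has constant worst-case error, even for models of fixed cardinality and even after clipping. For the unnormalized KL loss, any fixed $C\in(0,C^*)$ reduces this error to order $(d/n)\log(n/d)$.

2) The threshold for consistency is $C^*$, and $C^*>1/\sup\rho$ (Appendix F.2). For LSIF, $C^*=P\rho^2/P\rho^3$. A fixed positive $C\le1/\sup\rho$, as prescribed in earlier work, has worst-case rate $\sqrt{d/n}$ even if the supremum is known exactly. The rule in (c) achieves $(d/n)^{2/3}$.

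3) No deterministic choice of $C$ improves the order in (c). Indeed, rescaling $\lambda$ gives $\Psi(C,x)\ge\Psi(C^*,x)/4$ for $C\le2C^*$, and $\Phi_1(C)\gtrsim1$ for larger $C$.

## 4 Conclusions and future work

The non-negative correction acts as a truncation at the best level available for the given $C$. This yields guarantees for federated ratio estimation with unbounded models, and the resulting rates are exact in the worst case. It also shows that $C$ should be tuned toward a ratio of moments instead of the reciprocal of a supremum. Whether convex models admit faster rates than those of Theorem 2 remains open.

## A Appendix

Appendix B proves Lemma 1, and Appendix C gives two lemmas on the pooled complexity. Appendices D, E and F prove the results of Section 3. Appendix G lists limitations.

Besides textbook inequalities, we use three published results.

- **Concentration** (Klein and Rio, 2005, Theorem 1.1). Let $Z$ be a supremum of sums of independent centered terms, each bounded by $b$ in absolute value, and suppose each sum has variance at most $v$. Then $\Pr(Z\ge\mathbb EZ+u)\le\exp(-u^2/(2v+4b\mathbb EZ+3bu))$. Consequently, with probability at least $1-e^{-t}$,
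$$Z\le2\mathbb EZ+\sqrt{2vt}+4bt.\tag{A.1}$$
- **Contraction** (Meir and Zhang, 2003). If $|a_i(r)-a_i(r')|\le|b_i(r)-b_i(r')|$ for all $i,r,r'$, then for any function $o$,
$$\mathbb E_\sigma\sup_r\Big[o(r)+\sum_i\sigma_ia_i(r)\Big]\le\mathbb E_\sigma\sup_r\Big[o(r)+\sum_i\sigma_ib_i(r)\Big].$$
- **Packing** (Haussler, 1995). A $[0,1]$-valued class of pseudo-dimension $d$ has $\epsilon$-packing number at most $e(d+1)(2e/\epsilon)^d$ in $L^1$ of any probability measure.

We also need two elementary facts. Integration by parts gives
$$\ell(z)-\ell(y)=\int_y^zu\,df'(u).\tag{A.2}$$
Under Assumption 1, for $y,z\in[0,R]$,
$$\frac{(f'(y)-f'(z))^2}{2L}\le\mathrm{BD}_f(y\|z)\le\frac L2(y-z)^2.\tag{A.3}$$
For $y>z$, this follows by integrating
$$\big(f'(y)-f'(z)-L(y-u)\big)_+\le f'(u)-f'(z)\le L(u-z)$$
over $u\in[z,y]$. The case $y<z$ is symmetric.

## B Proof of Lemma 1

Since $a_-\ge-\lambda a$ for every real $a$, and $\lambda C=1/T$, equation (2.1) gives
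$$\hat{\mathcal E}_C^+(r)\ge\hat{\mathcal E}(r)-\lambda\hat A_C(r)=(1-\lambda)\hat P\ell(r)+\hat Q\big[\ell(r)/T-f'(r)\big].$$
We compare the right side at $r$ and at $r\wedge R$. Only points with $z=r(\cdot)>R$ matter. At such a point, (A.2) yields
$$(1-\lambda)(\ell(z)-\ell(R))\ge\tfrac{3R}4\big(f'(z)-f'(R)\big)\ge\tfrac{3R}4w_r$$
and
$$\big[\ell/T-f'\big](z)-\big[\ell/T-f'\big](R)=\int_R^z\Big(\frac uT-1\Big)df'(u)\ge-\int_R^{z\wedge T}df'(u)=-w_r .$$
Integrate the first inequality against $\hat P$ and the second against $\hat Q$. ∎

## C Two lemmas on the pooled complexity

Write $Q=\rho_RP+Q'$, where $Q'=(\rho-R/2)_+P$ has mass $\eta$. For every bounded $g\ge0$,
$$Qg\le\tfrac R2Pg+\eta\|g\|_\infty.\tag{C.1}$$
A family $(\phi_r)$ is a *contraction* of $(g_r)$ if $|\phi_r|\le|g_r|$ and $|\phi_r-\phi_{r'}|\le|g_r-g_{r'}|$ pointwise.

**Lemma 2 (Deviation bound).** *Let $\mathcal F=\{g_r\}$ satisfy $|g_r|\le B$, let $(\phi_r)$ and $(\chi_r)$ be contractions of it, and let $\beta,t>0$. With probability at least $1-e^{-t}$, for all $r$,*
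$$R(\hat P-P)\phi_r+(\hat Q-Q)\chi_r\le\beta Pg_r^2+16\,\mathfrak N_{\beta/8}(\mathcal F)+\Big(\frac{2R}\beta+36B\Big)\gamma t+4B\eta .$$

*Proof.* Adjoin an index at which all three functions vanish. Let $Z_r$ be the left side, $\mu_r=Pg_r^2$ and $\mathfrak N=\mathfrak N_{\beta/8}(\mathcal F)$. Each $Z_r$ is a sum of independent centered terms bounded by $2B\gamma$. By (C.1),
$$\operatorname{Var}Z_r\le\frac{R^2}nPg_r^2+\frac1mQg_r^2\le R\gamma\mu_r+B^2\gamma\eta .$$
Symmetrization and contraction give $\mathbb E\sup_r(Z_r-\beta\mu_r/4)\le2\mathfrak N$.

For $\tau>0$, put $Z=\sup_r\tau Z_r/(\tau+\mu_r)$. Then $\mathbb EZ\le2\mathfrak N+\beta\tau/4$. Each rescaled sum has variance at most $R\gamma\tau/4+B^2\gamma\eta$. By (A.1), with probability at least $1-e^{-t}$,
$$\begin{aligned}Z&\le4\mathfrak N+\frac{\beta\tau}2+\sqrt{R\gamma\tau t/2}+B\sqrt{2\gamma\eta t}+8B\gamma t\\&\le\frac{3\beta\tau}4+4\mathfrak N+\Big(\frac R{2\beta}+9B\Big)\gamma t+B\eta .\end{aligned}$$
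Choose $\tau$ so that $\beta\tau=16\mathfrak N+(2R/\beta+36B)\gamma t+4B\eta$. Then $Z\le\beta\tau$, which means $Z_r\le\beta\mu_r+\beta\tau$ for all $r$. ∎

**Lemma 3 (Complexity bound).** *If $\mathcal F$ is bounded by $B$, and $\mathfrak d$ is defined for $\mathcal F$ as in Section 3.1, then*
$$\mathfrak N_\beta(\mathcal F)\lesssim(R/\beta+B)\gamma\mathfrak d+B\eta .$$

*Proof.* All suprema are over $\mathcal F\cup\{0\}$. Let $\hat\mu=R\hat P+\hat Q$ and $\mu=RP+Q$. We first show that
$$\varphi(a):=\mathbb E\sup_g\big[\langle\sigma,g\rangle-a\hat\mu g^2\big]\lesssim(1/a+B)\gamma\mathfrak d.\tag{C.2}$$
By monotonicity we may assume $a\le1/B$. Each sample has weight at most $\gamma$ in $\hat\mu$, so
$$\mathbb E_\sigma\exp\Big(\frac{2a}\gamma\big[\langle\sigma,g\rangle-a\hat\mu g^2\big]\Big)\le1 .$$
The expected maximum over $N$ functions is therefore at most $\gamma\log N/(2a)$. This settles the finite case.

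In the pseudo-dimension case, take an $L^1(\hat\mu)$-net of radius $B\gamma$. The mass of $\hat\mu$ is at most $3R/2$, so the normalized radius is at least $1/(3n)$. The packing bound gives $\log N\lesssim d\log(en)$. Passing to the net changes the supremum by at most $(1+2aB)B\gamma\le3B\gamma$. This proves (C.2).

Next, let $\hat\mu'$ be an independent copy of $\hat\mu$. Jensen's inequality, symmetrization and contraction give
$$\begin{aligned}\mathbb E\sup_g[\hat\mu g^2-2\mu g^2]&\le\mathbb E\sup_g\big[\tfrac32(\hat\mu-\hat\mu')g^2-\tfrac12(\hat\mu+\hat\mu')g^2\big]\\&\le\mathbb E\sup_g\big[3\langle\sigma,g^2\rangle-\hat\mu g^2\big]\le6B\varphi\Big(\frac1{6B}\Big)\lesssim B^2\gamma\mathfrak d .\end{aligned}$$
Finally, assume by monotonicity that $\beta\le R/B$, and set $a=\beta/(3R)$. By (C.1), $2a\mu g^2\le\beta Pg^2+B\eta$. Hence
$$\mathfrak N_\beta(\mathcal F)\le\varphi(a)+a\,\mathbb E\sup_g[\hat\mu g^2-2\mu g^2]+B\eta,$$
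and the claim follows. ∎

## D Proof of Theorem 1 and its consequences

### D.1 Proof of Theorem 1

We intersect at most ten events, each with failure probability at most $e^{-t}$. None of them depends on $C$.

**The part below $R$.** Put
$$g_r=f'(r\wedge R)-f'(\rho_R),\qquad h_r=\big(\ell(r\wedge R)-\ell(\rho_R)\big)/R .$$
By (A.2), $(h_r)$ is a contraction of $(g_r)$. Also $|g_r|\le LR$, and $Pg_r^2\le2LD(r)$ by (A.3).

Apply Lemma 2 with $\beta=\theta/(2L)$ to the four pairs $(h,-g)$, $(-h,g)$, $(h,0)$ and $(0,-h)$. Each resulting process is at most $\theta D(r)+\varepsilon-LR\eta$, where
$$\varepsilon=16\,\mathfrak N_{\theta/(16L)}(\mathcal G)+(4/\theta+36)LR\gamma t+5LR\eta .$$
We have $\mathcal E(r\wedge R)-\mathcal E(\rho_R)=RPh_r-Qg_r=D(r)-Q'g_r$, and $|Q'g_r|\le LR\eta$. The first two pairs therefore give
$$\big|\hat{\mathcal E}(r\wedge R)-\hat{\mathcal E}(\rho_R)-D(r)\big|\le\theta D(r)+\varepsilon\qquad\text{for all }r\in\mathcal H.\tag{D.1}$$

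Next,
$$\lambda\big[\hat A_C(r\wedge R)-\hat A_C(\rho_R)\big]=\lambda RP[(1-C\rho_R)h_r]-\frac RTQ'h_r+\lambda R(\hat P-P)h_r-\frac RT(\hat Q-Q)h_r .$$
By Cauchy–Schwarz, the first term is at most $\lambda\sqrt{2V_CD(r)}\le\theta D(r)+\lambda^2V_C/(2\theta)$. Since $\lambda\le1$ and $R/T\le1$, the last two pairs bound the other three terms together by $2\theta D(r)+2\varepsilon$. Thus
$$\lambda\hat A_C(r\wedge R)\le\lambda\hat A_C(\rho_R)+3\theta D(r)+2\varepsilon+\frac{\lambda^2V_C}{2\theta}.\tag{D.2}$$

**The part above $R$.** Suppose $B_T>0$, and let $\beta=R/(4B_T)$. Since $0\le w_r\le B_T$, inequality (C.1) gives
$$\Big(Q-\frac{3R}4P\Big)w_r\le-\beta Pw_r^2+B_T\eta .$$
Lemma 2 for the pair $(-3w/4,w)$ then yields
$$S:=\sup_r\Big(\hat Q-\frac{3R}4\hat P\Big)w_r\le16\,\mathfrak N_{R/(32B_T)}(\mathcal W_T)+44B_T\gamma t+5B_T\eta.\tag{D.3}$$
If $B_T=0$, then $S=0$.

**Two fixed functions.** The oscillation of $\ell$ on $[0,R]$ is at most $\Delta:=LR^2/2$. Four one-sided Hoeffding inequalities, for $\hat P$ and $\hat Q$ applied to $\ell(\rho_R)$ and $\ell(s)$, give for all $C$
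$$\hat A_C(\rho_R)\le A_C(\rho_R)+\zeta_C,\qquad \hat A_C(s)_-\le\Pi_C.\tag{D.4}$$

**Combining the bounds.** Lemma 1, (D.1) and (D.2) show that
$$\hat{\mathcal E}_C^+(\hat r)-\hat{\mathcal E}(\rho_R)\ge(1-4\theta)D(\hat r)-3\varepsilon-\lambda\hat A_C(\rho_R)-\frac{\lambda^2V_C}{2\theta}-S .$$
By (2.1) and (D.1),
$$\hat{\mathcal E}_C^+(s)-\hat{\mathcal E}(\rho_R)\le(1+\theta)D(s)+\varepsilon+\hat A_C(s)_- .$$
Since $\hat{\mathcal E}_C^+(\hat r)\le\hat{\mathcal E}_C^+(s)$ and $\theta\le1/8$, we obtain
$$D(\hat r)-D(s)\le10\theta D(s)+8\varepsilon+2S_++2\lambda\hat A_C(\rho_R)_++\frac{\lambda^2V_C}\theta+2\hat A_C(s)_-.\tag{D.5}$$
Also $\mathcal E(\hat r\wedge R)-\mathcal E(s)\le D(\hat r)-D(s)+2LR\eta$. Substituting (D.3) and (D.4) proves (3.1).

**The case $f(0)\le0$ and $C\le1/R$.** Let $v=\ell(s)-\ell(0)\in[0,\Delta]$ and $\beta=R/(2\Delta)$. By (C.1), $(Q-RP)v\le-\beta Pv^2+\Delta\eta$. Apply Lemmas 2 and 3 to the singleton $\{v\}$ and the pair $(-v,v)$. On this tenth event,
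$$(\hat Q-R\hat P)v\lesssim\Delta(\gamma t+\eta).$$
Since $\ell(0)\ge0$ and $CK\le1$,
$$-\hat A_C(s)=(C\hat Q-\hat P)v-(1-CK)\ell(0)\le R^{-1}(\hat Q-R\hat P)v\lesssim LR(\gamma t+\eta).$$
Using this bound in (D.5) removes $\Pi_C$. ∎

### D.2 Proof of Corollary 1

Composing with a non-decreasing map and subtracting a fixed function do not increase pseudo-dimension or cardinality. Lemma 3 therefore gives
$$\mathfrak N_{\theta/(16L)}(\mathcal G)\lesssim LR(\gamma\mathfrak d/\theta+\eta),\qquad \mathfrak N_{R/(32B_T)}(\mathcal W_T)\lesssim B_T(\gamma\mathfrak d+\eta).$$
For (a), take $T=\infty$ and $\theta=\min\{1/8,\sqrt{LR\bar x/D(s)}\}$. For (b), take $\theta=1/8$. ∎

### D.3 Recovering the earlier bound

Ramezani-Kebrya et al. assume that $\ell$ and $C\ell-f'$ are Lipschitz on a bounded interval containing the range of $\mathcal H$. Then $f'$ is Lipschitz there, and $f$ extends to a function satisfying Assumption 1.

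Take $R$ at least $2\sup\rho$ and at least the right endpoint of that interval. Take $T=\infty$, and let $s$ be the risk minimizer in $\mathcal H$. Then $\eta=\Xi_{C,T}=0$, and their positivity condition gives $\Pi_C\le\zeta_C$.

Let $\mathrm{Rad}$ denote the usual Rademacher complexity, with absolute values. Dropping the offset and contracting over the index set $\mathcal H\cup\{\rho\}$ gives
$$\mathfrak N_\beta(\mathcal G)\le L\Big[R\,\mathrm{Rad}_n^P(\mathcal H)+\sum_l\mathrm{Rad}_m^{Q_l}(\mathcal H)+R\sqrt{R^2/n+K/m}\Big].$$
Take $\theta=\sqrt{\gamma t}$ if this is at most $1/8$, and otherwise use $D\le LR^2/2$. The excess risk is then at most a constant times
$$\mathrm{Rad}_n^P(\mathcal H)+\sum_l\mathrm{Rad}_m^{Q_l}(\mathcal H)+\sqrt{t(1/n+1/m)} .$$
The constant depends only on $L,R,K,C$. This is their bound without the exponential term.

## E Proof of Proposition 1

The domain consists of $d$ pairs of points and one further point. Initially, every paired point has training mass $q=2K/(dR)$ and mass $1/(2d)$ under each $Q_l$. The last point carries the remaining training mass $1-4K/R$. The ratio is $R/4$ on the pairs and $0$ on the last point.

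Let $\epsilon^2=\min\{d\gamma/K,1\}/100$. For $\xi\in\{\pm1\}^d$, multiply the masses of the two points in pair $j$ by $1+\epsilon\xi_j$ and $1-\epsilon\xi_j$. Do this to every $Q_l$ if $1/m\ge R/n$, and to $P$ otherwise. Let $\mathcal H$ consist of the $2^d$ resulting ratios. All of them are at most $R/2$.

Flipping $\xi_j$ changes the ratio by at least $R\epsilon/2$ at two points, each of training mass at least $q/2$. We bound the Kullback–Leibler divergence of each observation by its $\chi^2$ divergence. The divergence between the two data distributions is then at most
$$\frac{16Km\epsilon^2}{3d}\quad\text{in the first case},\qquad\frac{64Kn\epsilon^2}{3dR}\quad\text{in the second}.$$
In these cases $\gamma\le2/m$ and $\gamma\le2R/n$, respectively, so both bounds are below $1/2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) shows that any estimator of $\xi$ errs on a constant fraction of the coordinates in expectation, for some $\xi$. Decoding each $\xi_j$ by the nearer ratio value gives
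$$\sup_\xi\mathbb ED(\hat r)\gtrsim dqR^2\epsilon^2=2KR\epsilon^2\gtrsim\min\{dR\gamma,KR\}.\qquad∎$$

## F Proof of Theorem 2

Write $x=d/n$ and $\nu=(C^*-C)_+$. The function $\ell$ is non-negative and strictly increasing, and
$$A_C(\rho)=(C^*-C)\,Q\ell(\rho).\tag{F.1}$$
Chebyshev's association inequality gives $Q\ell(\rho)=P[\rho\,\ell(\rho)]\ge KP\ell(\rho)$. Hence $0<C^*\le1$.

### F.1 Upper bounds

Constants in this subsection may also depend on $\delta$.

**Part (a).** Since $D\le LR^2/2$, the claim is immediate for $C>2C^*$. For $C\le2C^*$, choose $\lambda$ attaining the infimum in $\Psi$ within an additive $x$.

If $\lambda>\min\{1/4,1/(2C^*R)\}$, then $\Psi\gtrsim1$ and the claim is again immediate. Otherwise $T=1/(\lambda C)\ge R$. Corollary 1(b) with $s=\rho$, together with (F.1), gives
$$D(\hat r_C)\lesssim x(1+\Gamma(T))+\lambda\nu+\lambda n^{-1/2}+\lambda^2+(C-C^*+a/\sqrt n)_+$$
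for a large enough $a$. Finally, $\lambda n^{-1/2}\le\lambda^2+x$.

**Part (c).** We may assume that $n$ is large, because $\Psi\ge1/n$ and $D$ is bounded. Let $a_0$ be the constant of part (a) for $\delta/2$. The grid contains a point $C^\circ\ge C^*/2$ with
$$a_0/\sqrt n\le C^*-C^\circ\le(a_0+1)/\sqrt n .$$
Replacing $\lambda$ by $2\lambda$ and using $\lambda n^{-1/2}\le\lambda^2+x$ shows that $\Psi(C^\circ,x)\lesssim\Psi(C^*,x)$. By (a), $D(\hat r_{C^\circ})\lesssim\Psi(C^*,x)$ with probability at least $1-\delta/2$.

With the same probability, (D.1) holds with $\theta=1/8$ and $\varepsilon\lesssim x$. The definition of $\hat C$ then gives
$$\tfrac78D(\hat r_{\hat C})\le\tfrac98D(\hat r_{C^\circ})+2\varepsilon .\qquad∎$$

### F.2 Lower bound

Set
$$y=(C-C^*+n^{-1/2})_+,\qquad\Lambda=\Phi_1(C)=\min\{1,\Psi(C,x)+y\},\qquad\tau=\sqrt{\kappa\Lambda}.$$
We construct a model in which every member other than $\rho$ has $D\gtrsim\tau^2$. We then show that, with constant probability, one of these members has a strictly smaller objective than $\rho$.

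The constants $p,M,b$ below do not depend on $\kappa$. After fixing them we choose $\kappa$ small, and finally $c$ small. Since $1/c\le d\le cn$ and $\Lambda\ge x$, the last choice makes $x$ as small as needed. It also makes $n$ and $\tau\sqrt n\ge\sqrt{\kappa d}$ as large as needed.

**A perturbation of $\rho$.** By definition, $P[(1-C^*\rho)\ell(\rho)]=0$. If $C^*\rho\le1$ almost surely, this would force $\rho=1/C^*$ wherever $\rho>0$, contrary to Assumption 2. Hence there is $C_0\in(0,C^*)$ such that $U=\{\rho\ge1/C_0\}$ has $P(U)>0$. In particular, $C^*>1/\sup\rho$.

Put $C_1=(C_0+C^*)/2$, $u=\rho-\tau1_U$ and $v=\ell(\rho)-\ell(u)$. For small $\kappa$ we have $u\ge1/(2C_0)$ on $U$, and $f''$ is bounded below on $[1/(2C_0),R]$. Therefore
$$\tau1_U\lesssim v\le LR\tau1_U,\qquad\tau^21_U\lesssim\mathrm{BD}_f(\rho\|u)\le\tfrac L2\tau^21_U.\tag{F.2}$$

**Three events.** Let $\Omega_1=\{\hat A_{C^*-n^{-1/2}}(\rho)\le0\}$. By the central limit theorem and the law of large numbers,
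$$\sqrt n\,\hat A_{C^*-n^{-1/2}}(\rho)=\sqrt n\,\hat A_{C^*}(\rho)+\hat Q\ell(\rho)$$
converges to a normal law. Its variance is at least $\operatorname{Var}_P\ell(\rho)>0$. Thus $\Pr(\Omega_1)$ is bounded below for large $n$.

Since $P$ is non-atomic and $x\le P(U)/2$, we can choose disjoint cells $I_1,\dots,I_d\subset U$, each of $P$-mass $1/n$. They satisfy $1\le nQ(I_j)\le R/2$. Call a cell *good* if it contains no training sample and exactly one test sample. For large $n$, each cell is good with probability at least
$$(1-1/n)^n\,nQ(I_j)\,e^{-2nQ(I_j)}\ge p_0:=e^{-R}/4 .$$
The number $N$ of good cells satisfies $N\le d$ and $\mathbb EN\ge p_0d$. Hence $\Pr(N\ge p_0d/2)\ge p_0/2$. Fix $p>0$ such that $\Omega_1$ and $\Omega_2=\{N\ge pd\}$ each have probability at least $p$.

By Chebyshev's inequality, there is a constant $M$ such that the following hold on an event $\Omega_0$ of probability at least $1-p/2$:
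$$\hat{\mathcal E}(u)-\hat{\mathcal E}(\rho)\le D(u)+\frac{M\tau}{\sqrt n},\qquad|(\hat P-P)v|+|(\hat Q-Q)v|\le\frac{M\tau}{\sqrt n},$$
$$|(\hat P-P)\ell(\rho)|+|(\hat Q-Q)\ell(\rho)|\le\frac M{\sqrt n}.$$
Note that $(C_1Q-P)v\ge(C_1/C_0-1)Pv\gtrsim\tau$. Since $\tau\sqrt n$ is large, there is a constant $b>0$ such that, on $\Omega_0$,
$$\hat{\mathcal E}(u)-\hat{\mathcal E}(\rho)\le L\tau^2,\qquad\hat Q\ell(\rho)\ge b,\tag{F.3}$$
$$\hat A_C(u)-\hat A_C(\rho)=(C\hat Q-\hat P)v\ge b\tau\qquad\text{if }C\ge C_1.\tag{F.4}$$

**Case 1: $y\ge\kappa^{3/4}\Lambda$.** Here the correction penalizes the true ratio. Take $\mathcal H=\{\rho,u\}$ and work on $\Omega_0\cap\Omega_1$.

Since $y>0$, we have $C\ge C_1$ for large $n$, and
$$\hat A_C(\rho)=\hat A_{C^*-n^{-1/2}}(\rho)-y\,\hat Q\ell(\rho)\le-by .$$
By (F.4), $\hat A_C(u)_-\le\hat A_C(\rho)_--b\min\{y,\tau\}$. Hence
$$\hat{\mathcal E}_C^+(u)-\hat{\mathcal E}_C^+(\rho)\le L\tau^2-b\min\{y,\tau\}.$$
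This is negative for small $\kappa$, because $\tau^2\le\kappa^{1/4}y$ and $\tau^2\le\sqrt\kappa\,\tau$. The minimizer is therefore $u$, and $D(u)\gtrsim\tau^2$ by (F.2).

**Case 2: $y<\kappa^{3/4}\Lambda$.** Here we add spikes that lower the objective without activating the correction. Work on $\Omega_0\cap\Omega_2$.

*Step 1: slack at $u$.* We have $C-C^*\le y\le\kappa^{1/4}\tau$, so $C\le2$. By (F.1),
$$\hat A_C(\rho)\ge(\nu-\kappa^{1/4}\tau)\,Q\ell(\rho)-2M/\sqrt n .$$
If $C\ge C_1$, add (F.4). If $C<C_1$, use $\hat A_C(u)\ge\hat A_C(\rho)-LR\tau$, together with $\nu\ge C^*-C_1$ and $\tau\le\sqrt\kappa$. In both cases, for small $\kappa$ and large $\tau\sqrt n$,
$$\hat A_C(u)\ge b'(\nu+\tau),\tag{F.5}$$
where $b'>0$ does not depend on $\kappa$.

*Step 2: the spike height.* For small $\kappa$, we have $\Psi(C,x)\ge\Lambda-y\ge3\Lambda/4$. Let $\lambda>0$ solve $\lambda\nu+\lambda^2=\Lambda/4$, and let $T=1/(\lambda C)$. The definition of $\Psi$ and the bound $\lambda\le\sqrt\Lambda$ give
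$$x(1+\Gamma(T))\ge\Lambda/2,\qquad1/\lambda\le4(\nu+\sqrt\Lambda)/\Lambda .$$
Put $T'=\max\{T,2R\}$. Since $\Gamma(2R)>0$, we get $x\Gamma(T')\gtrsim\Lambda$. By continuity, for small $\kappa$ there is a finite, deterministic $z\in[R,T']$ with
$$x\Gamma(z)=2L\tau^2/p.\tag{F.6}$$
By (A.2), $\ell(z)\le\ell(R)+z\Gamma(z)$. For $C>0$ we have $Cz\le1/\lambda+4R$, and so
$$Cx\,\ell(z)\le2x\,\ell(R)+\frac{2L\kappa}p\big(4\nu+4\sqrt\Lambda+4R\Lambda\big)\lesssim\sqrt{x/\kappa}\;\tau+\kappa\nu+\sqrt\kappa\,\tau .$$
The last step uses $x\le\Lambda\le1$. Choosing $\kappa$ small and then $x$ small yields
$$Cx\,\ell(z)\le b'(\nu+\tau).\tag{F.7}$$
For $C=0$, (F.7) is trivial.

*Step 3: the model.* For $J\subset\{1,\dots,d\}$, let $r_J$ equal $z$ on $\bigcup_{j\in J}I_j$ and $u$ elsewhere. Take $\mathcal H=\{\rho\}\cup\{r_J\}_J$, which is a deterministic $d$-model. Every $r_J$ agrees with $u$ on $U\setminus\bigcup_jI_j$, a set of mass at least $P(U)/2$. Hence $D(r_J)\gtrsim\tau^2$ by (F.2).

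Now let $J$ be the set of good cells. Their union has $\hat P$-mass zero and $\hat Q$-mass $N/n\in[px,x]$. By (F.5), (F.7) and $\ell\ge0$,
$$\hat A_C(r_J)\ge\hat A_C(u)-Cx\,\ell(z)\ge0 .$$
The correction is thus inactive at $r_J$. Using $u\le R$, (F.6) and (F.3),
$$\hat{\mathcal E}_C^+(r_J)=\hat{\mathcal E}(r_J)\le\hat{\mathcal E}(u)-px\Gamma(z)\le\hat{\mathcal E}(\rho)-L\tau^2<\hat{\mathcal E}_C^+(\rho).$$
So $\rho$ is not a minimizer.

In both cases, with probability at least $p/2$, every minimizer has $D\gtrsim\tau^2=\kappa\,\Phi_1(C)$. This proves (b). ∎

## G Limitations

Theorem 2 describes the nnBD estimator in the worst case over models, and its hard model depends on $n$, $d$ and $C$. It is not a lower bound for all estimators. If the clipping can be built into the model during training, Corollary 1(a) applies and gives the rate $d/n$.

The constants in Theorem 2 depend on the distributions, and its upper and lower bounds locate the transition near $C^*$ only up to a constant multiple of $n^{-1/2}$. For an unbounded model, the clipping level $R$ must be supplied, and the comparator in Theorem 1 must lie below it. Finally, we do not analyze the optimization algorithm or the predictor trained with the estimated weights.
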